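# Contaminated Contexts Separate Known from Unknown Distributions in Cross-Learning Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cross-learning contextual bandits with $K$ arms, $C$ contexts and $T$ rounds. Huang and Huang (2024) showed that, for i.i.d. contexts, regret $\widetilde O(\sqrt{KT})$ is achievable with high probability without knowing the context distribution. We ask whether this knowledge remains unnecessary when an adaptive adversary supplies the context in $B$ of the rounds.

If the distribution is known, the regret is $\widetilde O(\sqrt{KT}+B)$. If it is unknown, we prove that the minimax regret is
$$\sqrt{KT}+(BCKT)^{1/3},\qquad 0\le B\le\sqrt{CKT},$$
up to logarithms and an arbitrarily small power of $C$. This holds when $K$ is at least a sufficiently large power of $C$ and $T\ge C^3K$. In particular, $\sqrt{KT}$ contaminated rounds are free when the distribution is known, and cost a factor of about $C^{1/3}$ when it is not.

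The lower bound builds bandit instances from the placement delivery arrays of coded caching. Both upper bounds hold with high probability. We also show that polynomial dependence on $C$ can be forced with oblivious losses, if the adversary may inspect a context before replacing it.

## 1 Introduction

In a cross-learning contextual bandit, the learner sees a context, plays an arm, and is then told the loss of that arm in every context. The model covers bidding in first-price auctions and sleeping bandits. Its main attraction is that the regret need not depend on the number of contexts. Learning each context separately costs $\widetilde O(\sqrt{CKT})$, while cross-learning reduces this to $\widetilde O(\sqrt{KT})$ for adversarial losses and i.i.d. contexts.

Balseiro et al. (2019) obtained this rate when the context distribution $\nu$ is known. Schneider and Zimmert (2023) obtained it in expectation when $\nu$ is unknown. Huang and Huang (2024) then proved that the same algorithm attains it with high probability.

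Up to logarithms this rate cannot be improved, even with one context (Gerchinovitz and Lattimore, 2016). What could still be improved is the assumption that every context is a fresh draw from $\nu$. A bidder's traffic, for instance, may include a few requests injected by a competitor. When $\nu$ is known, we show that each such round adds only $O(1)$ to the regret. Since not knowing $\nu$ has so far been free, one might expect the same in general. Our main result shows that this is false and identifies the correct rate.

**Theorems 1 and 2 (Informal).** *Suppose an adaptive adversary contaminates $B\le\sqrt{CKT}$ rounds. If $\nu$ is known, regret $\widetilde O(\sqrt{KT}+B)$ is achievable. If $\nu$ is unknown and $K,T$ are polynomially large, the optimal regret is $\sqrt{KT}+(BCKT)^{1/3}$, up to logarithms and an arbitrarily small power of $C$.*

To our knowledge, this is the first separation between known and unknown context distributions in cross-learning. The formal statements appear in Section 4.

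### 1.1 Technical Overview

A learner who does not know $\nu$ has to estimate how often each arm is observed. The analysis of Huang and Huang (2024) works because the errors of these estimates cancel across epochs. Contamination can make the errors systematic. To show that no algorithm recovers from this, we must overcome two obstacles.

The first obstacle is that the learner chooses the contexts from which it learns. We need a small set of contexts that controls all the useful cross-learning, whatever the learner chooses. We hide a set $H$ containing about a $\rho$ fraction of the contexts. Each context outside $H$ has one promising arm, and every other context in which that arm is cheap to play lies in $H$. The adversary can then erase an advantage of size $\Delta$ from all cross-learned samples by contaminating an $O(\rho\Delta)$ fraction of the rounds. Set systems that allow this for many different sets $H$ are placement delivery arrays.

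The second obstacle is that all promising arms are tied to the same set $H$. A learner could sample a few arms heavily, or pool weak evidence over many arms, and discover $H$. We prevent this by giving each promising arm a hidden sign and making its advantage proportional to the sign minus its posterior mean. The learner's observations are then exactly uniform contexts and fair coins, for every $H$.

For the upper bound, we share feedback only within groups of at most $k$ contexts of similar empirical frequency. The clean rounds then cost $\widetilde O(\sqrt{CKT/k})$, and each contaminated round costs $O(k)$. Optimizing $k$ gives the cube root.

### 1.2 Related Works

The closest works are the three on cross-learning mentioned above. Huang and Huang (2025) extend the unknown-distribution guarantee to feedback graphs, again for i.i.d. contexts. Balseiro et al. (2019) prove an $\Omega(\sqrt{CKT})$ lower bound when all contexts are adversarial. Applied to $B$ rounds, it gives $\sqrt{CKB}$, which is at most $\sqrt{KT}$ throughout the range of Theorem 1.

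Our contamination model follows Huber (1964). Bandits with corrupted rewards were introduced by Lykouris et al. (2018), and Gupta et al. (2019) obtained bounds that are additive in the corruption. Bouneffouf (2020) considers a learner who is shown incorrect contexts. In our model, every context and every loss shown to the learner is the true one.

Placement delivery arrays were defined by Yan et al. (2015) to describe caching schemes such as that of Maddah-Ali and Niesen (2014). Shanmugam et al. (2017) built caching schemes from the Ruzsa–Szemerédi graphs of Alon et al. (2012), and we use the same correspondence in Corollary 2. Our other arrays combine the Maddah-Ali–Niesen array with an error-correcting code. Codes have been used for related purposes by Alon et al. (2012) and Tang and Ramamoorthy (2017), and we treat the construction only as a tool.

Centering a hidden signal at its posterior mean is the idea behind the inconspicuous insider of Kyle (1985). Marinov and Zimmert (2021) use an adaptive adversary that withdraws a signal once the learner finds it. Our algorithms are built from EXP3.P (Auer et al., 2002) and the importance weights of Balseiro et al. (2019).

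## 2 Problem Statement

There are $K\ge2$ arms and $C$ contexts. A distribution $\nu$ on $[C]$ and a policy $\pi:[C]\to[K]$ are fixed in advance. Round $t\in[T]$ proceeds as follows.

1. The adversary, who knows the past and may randomize, chooses losses $\ell_{t,c}(a)\in[0,1]$. It also declares the round *clean* or *contaminated*. The learner sees neither choice.
2. In a clean round, $c_t$ is a fresh draw from $\nu$. In a contaminated round, the adversary chooses $c_t$.
3. The learner sees $c_t$, plays $a_t$, and observes $\ell_{t,c}(a_t)$ for every $c\in[C]$.

Let $N$ be the number of contaminated rounds. The regret is
$$\operatorname{Reg}(\pi)=\sum_{t=1}^T\big(\ell_{t,c_t}(a_t)-\ell_{t,c_t}(\pi_{c_t})\big).$$
The setting of Huang and Huang (2024) is the case of oblivious losses and $N=0$.

We write $R_{\rm unknown}(B)$ for the infimum over learners of the supremum of $\mathbb E\operatorname{Reg}(\pi)$ over $\nu$, $\pi$ and adversaries with $\mathbb EN\le B$. The learner may know $B$. We define $R_{\rm known}(B)$ in the same way for learners that are also given $\nu$. The notation $\widetilde O$ hides powers of $\log(CKT/\delta)$, where $\delta$ is the failure probability.

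Taking $\delta=1/T$ turns a high-probability bound into a bound in expectation. Our lower bounds therefore also limit high-probability guarantees.

## 3 The Hard Instance

### 3.1 Intuition behind the Hard Instance

Suppose first that we can afford exponentially many arms. Let the arms be the subsets of $[C]$ of size $\rho C+1$. An arm has loss about $1/2$ in the contexts it contains and loss $1$ elsewhere.

The adversary hides a set $H$ of size $\rho C$. For $c\notin H$, the promising arm is $H\cup\{c\}$, with an advantage of order $\Delta$. Apart from $c$ itself, only contexts in $H$ can sample this arm cheaply. About $\rho\Delta T$ contaminated rounds make their samples uninformative.

Each context must now choose among about $\rho K$ arms using only its own $T/C$ rounds. This permits $\Delta\approx\sqrt{\rho CK/T}$. Solving $B=\rho\Delta T$ for $\rho$ gives regret $\Delta T\approx(BCKT)^{1/3}$.

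### 3.2 A Formal Description of the Hard Instance

The next definition keeps the properties of this example that we need. It describes a placement delivery array without the usual regularity conditions.

**Definition 1.** A *$(C,Z,K,\rho)$-array* is a map $P:[C]\times[Z]\to[K-1]\cup\{*\}$ with the following properties. Elements of $[K-1]$ are called *symbols*.

- **(P1)** No symbol occurs twice in a row.
- **(P2)** If the symbol $P(c,z)$ occurs in a row $c'\ne c$, then $P(c',z)=*$.
- **(P3)** At most a $\rho$ fraction of the entries are stars.

Rows are contexts, symbols are arms, and columns are the adversary's possible secrets. Let $A_c$ consist of the symbols in row $c$ together with arm $K$. For a column $z$, define
$$H_z=\{c:P(c,z)=*\},\qquad U_z=[C]\setminus H_z,\qquad S_z=\{P(c,z):c\in U_z\}.$$
Call $z$ *light* if $|H_z|\le2\rho C$. By (P3), at least half of the columns are light.

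Fix a light column $z$, signs $\sigma\in\{\pm1\}^K$, and $\Delta\in(0,1/2]$.

**Losses and comparator.** The losses are generated from random signs $X_t(a)$:
$$\ell_{t,c}(a)=\begin{cases}(1-X_t(a))/2,&a\in A_c,\\ 1,&a\notin A_c.\end{cases}$$
The feedback in round $t$ is thus a function of $a_t$ and $X_t(a_t)$. The comparator plays $\pi_c=P(c,z)$ if $c\in U_z$ and $\sigma_{P(c,z)}=1$, and plays $\pi_c=K$ otherwise.

**The signal.** Call round $t$ *informative* if $c_t\in U_z$ and $a_t\in S_z$. The adversary keeps numbers $m_t(a)$, starting from $m_1(a)=0$. After an informative round it sets
$$m_{t+1}(a_t)=m_t(a_t)+\Delta\big(1-m_t(a_t)^2\big)X_t(a_t),\tag{1}$$
and it makes no other changes. These numbers stay in $[-1,1]$, because $\Delta(1-m^2)\le1-|m|$ on that interval. Define
$$\theta_t(a)=\Delta\big(\sigma_a-m_t(a)\big)\,\mathbb 1\{a\in S_z\}.$$

**Contamination.** Let $\kappa=2\Delta$ and $\varepsilon_z=\kappa|H_z|/C\le4\rho\Delta$. The context distribution is
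$$\nu_z(c)=\frac{1-\kappa\,\mathbb 1\{c\in H_z\}}{C(1-\varepsilon_z)}.$$
Each round is contaminated independently with probability $\varepsilon_z$.

- In a clean round, the $X_t(a)$ are drawn independently with means $\theta_t(a)$, and then $c_t\sim\nu_z$.
- In a contaminated round, the $X_t(a)$ are drawn independently with means $-(1-\kappa)\theta_t(a)/\kappa$, and $c_t$ is drawn uniformly from $H_z$.

All these means lie in $[-1,1]$, since $|\theta_t(a)|\le\kappa\le 1$.

## 4 Main Result and Analysis

**Theorem 1 (Lower bound).** *For every $\eta\in(0,1)$ there is a constant $A$ with the following property. If $C\ge2$, $K\ge C^A$, $T\ge C^3K$ and $0\le B\le\sqrt{CKT}$, then*
$$R_{\rm unknown}(B)=\Omega_\eta\Big(\sqrt{KT}+C^{-\eta}(BCKT)^{1/3}\Big).$$

**Theorem 2 (Upper bounds).** *Let $\delta\in(0,1)$. There are learners with the following guarantees, each holding with probability at least $1-\delta$ for any fixed $\pi$ and any adversary.*

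*(a) If $\nu$ is known, then $\operatorname{Reg}(\pi)=O\big(\sqrt{KT\log(K/\delta)}+N\big)$.*

*(b) If $\nu$ is unknown, then for any chosen integer $1\le k\le\min\{C,K\}$,*
$$\operatorname{Reg}(\pi)=\widetilde O\big(\sqrt{CKT/k}\big)+O(kN).$$

In part (b), take $k=\min\{C,\lceil(CKT/B^2)^{1/3}\rceil\}$ and $\delta=1/T$. This gives the matching bound.

**Corollary 1.** *In the range of Theorem 1,*
$$R_{\rm known}(B)=\widetilde O\big(\sqrt{KT}+B\big),\qquad R_{\rm unknown}(B)=\widetilde O\big(\sqrt{KT}+(BCKT)^{1/3}\big).$$

The whole trade-off in Theorem 2(b) is nearly optimal. Suppose a learner guarantees expected regret $R_0+kB$ for all $B$, with $k\ge1$ and $R_0\le\sqrt{CKT}$. Theorem 1 with $B=R_0/k$ then gives $kR_0^2=\Omega_\eta(C^{1-3\eta}KT)$.

Our constant $A$ is very large. A separation nevertheless occurs when $K$ is nearly linear in $C$.

**Corollary 2.** *For no $\alpha<1$ does the bound $R_{\rm unknown}(B)=\widetilde O(K^\alpha\sqrt T+B)$ hold for all $C\le K$, $T$ and $B$.*

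For $C\le K$, the exponent $\alpha=1$ is attained by ignoring cross-learning and running EXP3.P separately in each context. With known $\nu$, the exponent is $1/2$.

Our last result keeps the losses oblivious and strengthens the contamination instead. It concerns sleeping bandits, where losses do not depend on the context and both the learner and $\pi$ must choose from a known set $A_c$ of available arms. A *replacement adversary* draws all losses before the game. In each round it sees the past and a fresh context drawn from $\nu$, and it may replace that context.

**Theorem 3 (Oblivious losses).** *Let $\eta,C,K,T,B$ be as in Theorem 1. There is a sleeping bandit problem with $C+1$ contexts and a known $\nu$ with the following property. For every learner, some replacement adversary makes at most $B$ replacements in expectation and, for some fixed $\pi$, forces*
$$\mathbb E\operatorname{Reg}(\pi)=\Omega_\eta\big(C^{-\eta}(B^3CKT)^{1/5}\big).$$

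At $B=\sqrt{KT}$, this lower bound is $\Omega_\eta(C^{1/5-\eta}\sqrt{KT})$.

The rest of this section proves Theorem 1 and Corollary 2. The array construction and the proofs of Theorems 2 and 3 are in the appendix.

### 4.1 The Learner's View Does Not Depend on the Column

Fix a learner and a light column $z$, and draw $\sigma$ uniformly. Let the *view* $V_t$ consist of the learner's random seed and the triples $(c_s,a_s,X_s(a_s))$ for $s\le t$.

Condition on $\sigma$ and $V_{t-1}$. A context $c\in U_z$ occurs only in clean rounds, with probability $1/C$. A context $c\in H_z$ occurs in a clean round with probability $(1-\kappa)/C$ and in a contaminated round with probability $\kappa/C$. In this second case the two means of $X_t(a)$ cancel. Hence $c_t$ is uniform, and
$$\mathbb E[X_t(a)\mid\sigma,V_{t-1},c_t]=\theta_t(a)\,\mathbb 1\{c_t\in U_z\}.\tag{2}$$

We state the next lemma in a form that also covers Theorem 3.

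**Lemma 1.** *Suppose that, given $(\sigma,V_{t-1})$, the context $c_t$ has a fixed law $\mu$ that does not depend on $z$. Suppose also that (2) holds for $a=a_t$. Then:*

1. *The sign $X_t(a_t)$ is uniform given $(V_{t-1},c_t)$, and the law of $V_T$ does not depend on $z$.*
2. *$\mathbb E[\sigma_a\mid V_{t-1}]=m_t(a)$.*
3. *$\mathbb E\,m_t(a)^2\le\Delta^2\,\mathbb E[\text{number of informative rounds in which }a\text{ is played}]$.*

*Proof.* We show by induction that, given $V_{t-1}$, the signs $\sigma_a$ are independent with means $m_t(a)$. Observing $c_t$ does not change this conditional law, and $a_t$ is determined by $(V_{t-1},c_t)$. If the round is not informative, then $X_t(a_t)$ is uniform whatever $\sigma$ is, so the law is again unchanged.

Suppose the round is informative, and write $m=m_t(a_t)$. The likelihood of $X_t(a_t)$ depends on $\sigma$ only through $\sigma_{a_t}$. For $s,x\in\{\pm1\}$, the conditional probability that $\sigma_{a_t}=s$ and $X_t(a_t)=x$ is
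$$\frac{1+sm}{2}\cdot\frac{1+x\Delta(s-m)}{2}=\frac12\cdot\frac{1+s\big(m+x\Delta(1-m^2)\big)}{2}.$$
So $X_t(a_t)$ is uniform and the new conditional mean is (1). This completes the induction and proves part 2.

The view is therefore generated by giving the learner i.i.d. contexts from $\mu$ and independent uniform signs, which proves part 1. Finally, $m_t(a)$ is a martingale started at zero. It moves by at most $\Delta$ in informative rounds that play $a$ and is otherwise constant. This proves part 3. ∎

By part 2,
$$\mathbb E\big[\mathbb 1\{\sigma_a=1\}\,\theta_t(a)\big]=\frac\Delta2\big(1-\mathbb E\,m_t(a)^2\big)\qquad\text{for }a\in S_z.\tag{3}$$

### 4.2 From Arrays to Regret

**Proposition 1.** *If a $(C,Z,K,\rho)$-array exists with $C\ge2$ and $0<\rho\le1/8$, then for $T\ge C^3K$ and $B>0$,*
$$R_{\rm unknown}(B)\ge\frac1{32}\min\Big\{\sqrt{CZT},\ \frac B\rho\Big\}.$$

*Proof.* Choose
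$$\Delta=\min\Big\{\sqrt{\frac{CZ}{8T}},\ \frac{B}{4\rho T}\Big\}.$$
Some row contains at least $7Z/8$ symbols, and they are distinct by (P1). Hence $Z\le8K/7$ and $\Delta\le1/(2C)$. For every light column and every $\sigma$, we have $\mathbb EN\le4\rho\Delta T\le B$.

Let $\tau(c,a)$ be the expected number of rounds with $(c_t,a_t)=(c,a)$ when $\sigma$ is uniform. By Lemma 1, it does not depend on $z$. Put
$$\tau_{\rm out}(a)=\sum_{c:\,a\notin A_c}\tau(c,a),\qquad\tau_{\rm out}=\sum_a\tau_{\rm out}(a).$$
By Lemma 1, the learner's expected loss is $(T+\tau_{\rm out})/2$. Equations (2) and (3) give the comparator's expected loss, and we obtain
$$\mathbb E\operatorname{Reg}(\pi)=\frac{\tau_{\rm out}}2+\frac{\Delta}{4C}\sum_{t=1}^T\sum_{c\in U_z}\Big(1-\mathbb E\,m_t(P(c,z))^2\Big).\tag{4}$$

Let $a=P(c,z)$. By (P2), $c$ is the only context $c'\in U_z$ with $a\in A_{c'}$. The expected number of informative plays of $a$ is therefore at most $\tau(c,a)+\tau_{\rm out}(a)$. Define
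$$F_z=\sum_{c\in U_z}\Big(\tau(c,P(c,z))+\tau_{\rm out}(P(c,z))\Big).$$
By (P1), $\sum_zF_z\le T+C\tau_{\rm out}$. So some light column has $F_z\le2(T+C\tau_{\rm out})/Z$. For this column, (4) and Lemma 1 give
$$
\begin{aligned}
\mathbb E\operatorname{Reg}(\pi)&\ge\frac{\tau_{\rm out}}2+\frac{\Delta T}{4}\Big(1-2\rho-\frac{\Delta^2F_z}{C}\Big)\\
&\ge\frac{\tau_{\rm out}}2\Big(1-\frac{\Delta^3T}{Z}\Big)+\frac{\Delta T}4\Big(\frac34-\frac{2\Delta^2T}{CZ}\Big)\ \ge\ \frac{\Delta T}{8}.
\end{aligned}
$$
The last step uses $\Delta^2T\le CZ/8$ and $\Delta C\le1$.

This bound is an average over $\sigma$, so it holds for some fixed $\sigma$. That choice fixes the adversary and $\pi$. Substituting the value of $\Delta$ finishes the proof. ∎

### 4.3 Choosing the Array

We need $Z$ to be nearly $\rho K$, as in Section 3.1, but with only polynomially many arms. The following lemma is proved in Appendix A.

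**Lemma 2.** *For every integer $d\ge3$ there is a constant $A$ with the following property. If $C\ge2$, $K\ge C^A$ and $1\le\lambda\le C$, then there are a number $\Lambda\in[\lambda,\,2^{d^2}C^{1/d}\lambda]$ and a $(C,Z,K,\rho)$-array with*
$$Z\ge\frac{K}{2\Lambda},\qquad\rho=\Lambda^{-(1-2/d)}\le\frac18.$$

*Proof of Theorem 1.* The term $\sqrt{KT}$ is the classical lower bound (Lemma 5), so assume $B>0$. Put $D=\sqrt{CKT}$ and $\lambda=(D/B)^{2/3}\ge1$. Then
$$R:=(BCKT)^{1/3}=B\lambda=D/\sqrt\lambda.$$
If $\lambda>C$, then $R\le\sqrt{KT}$ and we are done. Otherwise, apply Lemma 2 with $d=\lceil3/\eta\rceil$. The resulting array satisfies
$$\sqrt{CZT}\ge\frac{D}{\sqrt{2\Lambda}}\ge2^{-(d^2+1)/2}\,C^{-1/(2d)}R,\qquad\frac B\rho\ge B\lambda^{1-2/d}\ge C^{-2/d}R.$$
Proposition 1 completes the proof. ∎

*Proof of Corollary 2.* Choose $\eta>0$ with $\alpha(1+\eta)<1$, and take a graph on $C$ vertices from Lemma 6. Index both rows and columns by its vertices. Let $P(c,z)$ be the index of the matching containing the edge $cz$, or a star if there is no such edge.

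Property (P1) holds because each symbol is a matching, and (P2) holds because the matchings are induced. We obtain an array with $Z=C$, $K=\lfloor C^{1+\eta}\rfloor+1$ and $\rho=3C^{-\eta'}$.

Take $T=C^3K$ and $B=\rho C\sqrt T$. For large $C$, Proposition 1 gives regret at least $C\sqrt T/32$. This exceeds both $K^\alpha\sqrt T$ and $B$ by a positive power of $C$, while $\log(CKT)=O(\log C)$. ∎

## 5 Conclusions

For i.i.d. contexts, Huang and Huang (2024) showed that the context distribution need not be known, even for high-probability bounds. We have shown that this conclusion does not extend to an adaptive adversary who contaminates a vanishing fraction of the rounds. The number of contexts returns to the regret through the term $(BCKT)^{1/3}$, and it does so only when the distribution is unknown.

Two questions remain open. First, our matching bounds need $K$ to be a large power of $C$, and we do not know the full trade-off for smaller $K$. Second, both of our adversaries react to the learner's past actions, through the losses in Theorem 1 and through the replacements in Theorem 3. We do not know whether a completely oblivious adversary can force polynomial dependence on $C$.

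## A Useful Lemmas

Lemmas 3 and 4 are standard consequences of the inequality $e^x\le1+x+x^2$ for $x\le1$.

**Lemma 3 (Freedman's inequality).** *Fix $\lambda,\iota>0$. Let $(Y_t)$ be adapted with $\lambda Y_t\le1$, and let $\mathbb E_t$ denote expectation given the preceding $\sigma$-algebra. With probability at least $1-e^{-\iota}$,*
$$\sum_t(Y_t-\mathbb E_tY_t)\le\lambda\sum_t\mathbb E_tY_t^2+\iota/\lambda.$$

**Lemma 4 (Exponential weights).** *Let $g_t\in[0,1/\zeta]^K$ and $q_t(a)\propto\exp(\zeta\sum_{s<t}g_s(a))$. For every arm $a$,*
$$\sum_tg_t(a)\le\sum_t\langle q_t,\,g_t+\zeta g_t^2\rangle+(\log K)/\zeta.$$

**Lemma 5 (Auer et al., 2002, proof of Theorem 5.1).** *For $T\ge K\ge2$, every $K$-armed bandit learner has expected regret $\Omega(\sqrt{KT})$ against a fixed arm on some instance with i.i.d. Bernoulli losses.*

**Lemma 6 (Alon et al., 2012, Theorem 2.6).** *For every $\eta>0$ there is $\eta'\in(0,1)$ such that the following holds for infinitely many $C$. Some graph on $C$ vertices misses at most $C^{2-\eta'}$ edges, and its edges can be partitioned into at most $C^{1+\eta}$ induced matchings.*

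*Proof of Lemma 2.* Let $j$ be the least positive integer such that $\Lambda:=2^{d^2j}\ge\max\{\lambda,C^{1/d}\}$. Then $\Lambda$ lies in the required interval, and $\Lambda\le2^{d^2}C$. Put
$$n=dj,\qquad s=\lceil C^{1/j}\rceil,\qquad q=2^ds.$$
The bounds on $\Lambda$ give $s\le2^{d^3}$ and $n\le(d+1)\log_2C$. Hence $2^{qn}<K$ if we take $A=(d+1)2^{d+d^3}+1$.

*Rows.* We choose $C$ words in $[q]^n$, any two of which agree in fewer than $j$ positions. Each chosen word excludes at most $2^nq^{n-j}$ words, so a greedy choice produces at least $q^j/2^n=s^j\ge C$ words.

*Columns and entries.* A column is a tuple $z=(z_1,\dots,z_n)$ of $s$-element subsets of $[q]$. There are $Z_0=\binom qs^n$ columns. For a row $x$, put $P(x,z)=*$ if $x_i\in z_i$ for at least $n-j$ indices $i$. Otherwise put
$$P(x,z)=(z_1\cup\{x_1\},\dots,z_n\cup\{x_n\}).$$

*Property (P1).* The row $x$ and the symbol $a=P(x,z)$ determine $z$. Indeed, $z_i=a_i$ if $|a_i|=s$, and $z_i=a_i\setminus\{x_i\}$ otherwise.

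*Property (P2).* Suppose the symbol $P(x,z)$ occurs in a row $x'\ne x$. Then $x'_i\in z_i\cup\{x_i\}$ for every $i$. The two words differ in more than $n-j$ positions, and $x'_i\in z_i$ in each of these. So $P(x',z)=*$.

*Property (P3).* For a uniform column, the events $x_i\in z_i$ are independent with probability $2^{-d}$. The fraction of stars in each row is therefore at most
$$2^n\,2^{-d(n-j)}=2^{-(d-2)n}=\Lambda^{-(1-2/d)}\le1/8.$$

*Counting symbols.* The number of possible symbols is
$$K_0=\Big(\binom qs+\binom q{s+1}\Big)^n=Z_0\Big(\frac{q+1}{s+1}\Big)^n\le Z_0\Lambda.$$
Also $K_0\le2^{qn}\le K-1$. Place $J=\lfloor(K-1)/K_0\rfloor\ge1$ copies of the array side by side, with disjoint sets of symbols. This preserves (P1)–(P3). Since $2JK_0\ge(J+1)K_0\ge K$, the result has $Z=JZ_0\ge K/(2\Lambda)$ columns. ∎

## B Detailed Proof of Theorem 2

We work with the rewards $r_{t,c}(a)=1-\ell_{t,c}(a)$.

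### B.1 Learning within One Group

**Algorithm 1.** The input is a set $G$ of contexts, weights $w_c>0$ with $W=\sum_{c\in G}w_c\le2$, an interval of $n$ rounds, and a parameter $\iota\ge\max\{1,\log K\}$. Set
$$\gamma=\min\Big\{\frac12,\sqrt{\frac{K\iota}{Wn}}\Big\},\qquad\beta=\frac{\gamma W}{K}.$$
In each round $t$ of the interval, do the following.

1. For each $c\in G$, let $q_{t,c}(a)\propto\exp\big(\frac\beta2\sum_{s<t}\widehat r_{s,c}(a)\big)$, summing over earlier rounds of the interval. Let $p_{t,c}(a)=(1-\gamma)q_{t,c}(a)+\gamma/K$.
2. If $c_t\in G$, play $a_t\sim p_{t,c_t}$.
3. With $I_t(a)=\mathbb 1\{c_t\in G,\ a_t=a\}$, set
$$f_t(a)=\sum_{c\in G}w_c\,p_{t,c}(a),\qquad\widehat r_{t,c}(a)=\frac{r_{t,c}(a)I_t(a)+\beta}{f_t(a)}.$$

Let $\operatorname{Reg}_G$ be the regret over the rounds of the interval with $c_t\in G$. Let $N_G$ be the number of these rounds that are contaminated.

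**Lemma 7.** *Suppose $|\nu(c)-w_c|\le\varepsilon w_c$ for all $c\in G$. With probability at least $1-4e^{-\iota}$,*
$$\operatorname{Reg}_G=O\big(\sqrt{KWn\iota}+K\iota+\varepsilon Wn+N_G\big).$$

*Proof.* Write $\sum'$ for a sum over the clean rounds of the interval. Let $\mathbb E_t$ condition on the past, on $\ell_t$, and on whether round $t$ is clean. We apply Lemma 3 to variables set to zero in contaminated rounds. All sums over $c$ range over $G$.

If $\varepsilon>1$, Lemma 3 with $\lambda=1$ bounds the number of clean visits to $G$ by $4\varepsilon Wn+\iota$, and the claim follows. So assume $\varepsilon\le1$. We have $f_t(a)\ge\beta$ and $\beta\le1$, and in a clean round
$$(1-\varepsilon)f_t(a)\le\mathbb E_tI_t(a)\le(1+\varepsilon)f_t(a).\tag{5}$$
Define $v_t=\sum_cw_cr_{t,c}(\pi_c)$ and $\bar v_t=\sum_cw_c\langle p_{t,c},r_{t,c}\rangle$. Both lie in $[0,W]$.

*Step 1: the realized regret.* The contribution of a clean round to $\operatorname{Reg}_G$ lies in $[-1,1]$. Its conditional mean is at most $v_t-\bar v_t+\varepsilon W$, and its conditional second moment is at most $2W$. Lemma 3 with $\lambda=\gamma$ gives
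$$\operatorname{Reg}_G\le{\sum}'(v_t-\bar v_t)+\varepsilon Wn+2\gamma Wn+\iota/\gamma+N_G.\tag{6}$$

*Step 2: the comparator.* Let $u(a)=\sum_{c:\pi_c=a}w_c\le W$, and define
$$L_t=\sum_cw_c\frac{r_{t,c}(\pi_c)I_t(\pi_c)}{f_t(\pi_c)}\ge0.$$
By (5), in a clean round $\mathbb E_tL_t\ge v_t-\varepsilon W$ and $\mathbb E_tL_t^2\le2W\sum_au(a)/f_t(a)$. Moreover, in every round,
$$\sum_cw_c\widehat r_{t,c}(\pi_c)=L_t+\beta\sum_a\frac{u(a)}{f_t(a)}\ge0.$$
Applying Lemma 3 to $-L_t$ with $\lambda=\beta/(2W)$ therefore gives
$${\sum}'v_t\le\sum_t\sum_cw_c\widehat r_{t,c}(\pi_c)+\varepsilon Wn+2K\iota/\gamma.\tag{7}$$

*Step 3: the learner.* Define
$$Y_t=\sum_a\frac{I_t(a)}{f_t(a)}\sum_cw_cp_{t,c}(a)r_{t,c}(a),\qquad Q_t=\beta\sum_a\frac{I_t(a)}{f_t(a)}.$$
In every round, both lie in $[0,1]$ and vanish if $c_t\notin G$. Using $\beta K=\gamma W$, we have
$$\sum_cw_c\langle p_{t,c},\widehat r_{t,c}\rangle=Y_t+\gamma W,\qquad\frac\beta2\sum_cw_c\langle p_{t,c},\widehat r_{t,c}^{\,2}\rangle\le\beta\sum_a\frac{I_t(a)+\beta^2}{f_t(a)}\le Q_t+\gamma W.$$
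Since $\widehat r_{t,c}\le2/\beta$ and $q_{t,c}\le(1+2\gamma)p_{t,c}$, Lemma 4 gives
$$\sum_t\sum_cw_c\widehat r_{t,c}(\pi_c)\le(1+2\gamma)\sum_t(Y_t+Q_t+2\gamma W)+\frac{2K\log K}{\gamma}.\tag{8}$$
In a clean round, (5) gives $\mathbb E_tY_t\le\bar v_t+\varepsilon W\le2W$ and $\mathbb E_tQ_t\le2\gamma W$. Apply Lemma 3 with $\lambda=\gamma$ and $\lambda=1$, respectively:
$$\sum_tY_t\le{\sum}'\bar v_t+\varepsilon Wn+2\gamma Wn+\frac\iota\gamma+N_G,\qquad\sum_tQ_t\le4\gamma Wn+\iota+N_G.\tag{9}$$

Combining (6)–(9) yields $\operatorname{Reg}_G=O(\gamma Wn+K\iota/\gamma+\varepsilon Wn+N_G)$. The choice of $\gamma$ finishes the proof. ∎

### B.2 Known Distribution

Run Algorithm 1 on the support of $\nu$, with $w=\nu$, $n=T$ and $\iota=\log(4K/\delta)$. Play arbitrarily outside the support, which is visited only in contaminated rounds.

Lemma 7 applies with $\varepsilon=0$. If $K\iota\le T$, the term $K\iota$ is at most $\sqrt{KT\iota}$. Otherwise $\operatorname{Reg}(\pi)\le T\le\sqrt{KT\iota}$. This proves part (a).

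### B.3 Unknown Distribution

**Algorithm 2.** Let $\iota=\log(6CKT/\delta)$. Divide time into phases of lengths $2^i\lceil C\iota\rceil$ for $i=0,1,\dots$, truncating the last phase at $T$. Play arbitrarily in phase $0$. At the start of each later phase, do the following.

1. Let $n'$ be the length of the preceding phase, and let $M_c$ count the occurrences of context $c$ in it. Set $w_c=(M_c+\iota)/n'$.
2. Sort the contexts into classes according to $\lceil\log_2w_c\rceil$. Split each class into groups of size $k$ and at most one smaller group.
3. Run a fresh copy of Algorithm 1 on each group for the duration of the phase.

Since $n'\ge C\iota$, we have $\sum_cw_c\le2$. Also $w_c\ge1/T$, so there are at most $g=C/k+\log_2T+2$ groups.

*The error of the weights.* Fix a phase of length $n\le2n'$. Let $N'$ count the contaminated rounds of the preceding phase, and let $N'_c$ count those with context $c$. Put
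$$e_c=|w_c-\nu(c)|,\qquad b_c=N'_c+N'\nu(c),$$
so that $\sum_cb_c=2N'$. Apply Lemma 3 over the preceding phase to $\pm\mathbb 1\{t\text{ clean},\,c_t=c\}$, with $\lambda=\min\{1,\sqrt{\iota/(n'\nu(c))}\}$. With probability at least $1-2e^{-\iota}$,
$$n'e_c\le2\sqrt{n'\nu(c)\iota}+3\iota+b_c.$$
Now use $\nu(c)\le w_c+e_c$, the inequality $2\sqrt{n'e_c\iota}\le n'e_c/2+2\iota$, and $n'w_c\ge\iota$. This gives
$$n'e_c\le14\sqrt{n'w_c\iota}+2b_c.$$

*Summing over groups.* For a group $G$, let $W_G$ be its total weight and let $\varepsilon_G=\max_{c\in G}e_c/w_c$. Weights within a group differ by a factor of at most $2$, so $\varepsilon_GW_G\le2|G|\max_{c\in G}e_c$. Using this comparability again, together with $|G|\le k$, we get
$$n'\sum_G\varepsilon_GW_G\le40\sum_c\sqrt{n'w_c\iota}+4k\sum_cb_c=O\big(\sqrt{Cn'\iota}+kN'\big).$$

Apply Lemma 7 to each group, conditionally on the history at the start of the phase. Let $N''$ be the number of contaminated rounds in this phase. By Cauchy–Schwarz, the regret of the phase is
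$$O\big(\sqrt{gKn\iota}+gK\iota+\sqrt{Cn'\iota}+kN'+N''\big).$$

### B.4 Combining the Pieces

We have used at most $6CT$ events, each failing with probability at most $e^{-\iota}$. They all hold with probability at least $1-\delta$. Summing over phases, and charging $\lceil C\iota\rceil$ to phase $0$, gives
$$\operatorname{Reg}(\pi)=O\big(\sqrt{gKT\iota}+gK\iota\log(2T)+\sqrt{CT\iota}+C\iota+kN\big).$$
Since $k\le K$, we have $C\le gK$. We may assume $gK\iota\le T$, because otherwise $\sqrt{gKT\iota}$ already exceeds $T$. The bound is therefore $\widetilde O(\sqrt{gKT})+O(kN)$. Finally, $k\le C$ gives $g=\widetilde O(C/k)$. This proves part (b). ∎

## C Detailed Proof of Theorem 3

Assume $B>0$, and take a $(C,Z,K,\rho)$-array with $0<\rho\le1/8$. Context $c\in[C]$ has available set $A_c$. Add a context $0$ with $A_0=\{K\}$ and $\pi_0=K$. Let $\nu(0)=1/2$ and $\nu(c)=1/(2C)$ for $c\in[C]$. Choose
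$$\Delta=\min\Big\{\rho\sqrt{\frac{CZ}{T}},\ \frac{B}{72\rho T}\Big\}.$$
Since $Z\le8K/7$, we have $\Delta\le1/2$. For a light column $z$ and uniform signs $\sigma$, define $m_t$, $\theta_t$ and $\pi$ as in Section 3.2.

### C.1 The Adversary

Before the game, draw i.i.d. signs $\xi_t$ with mean $\Delta$. Put $X_t(a)=\sigma_a\xi_t$ for $a\in S_z$, and let the other $X_t(a)$ be independent uniform signs. The losses are $(1-X_t(a))/2$, so they are oblivious.

In round $t$, define
$$h_t(c)=\begin{cases}0,&c\in H_z,\\ \Delta\big(1-\sigma_{P(c,z)}\,m_t(P(c,z))\big),&c\in U_z,\\ 2\Delta-\frac1C\sum_{c'\in[C]}h_t(c'),&c=0.\end{cases}$$
Then $0\le h_t\le2\Delta$ and $\sum_c\nu(c)h_t(c)=\Delta$. Consequently,
$$\nu_t(c)=\nu(c)\,\frac{1+\xi_th_t(c)}{1+\xi_t\Delta}$$
is a probability distribution. The adversary uses a maximal coupling to turn the fresh draw from $\nu$ into a draw from $\nu_t$. The probability of a replacement is
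$$\operatorname{TV}(\nu_t,\nu)\le\sum_{c=0}^C\nu(c)|h_t(c)-\Delta|\le\frac1C\sum_{c\in[C]}|h_t(c)-\Delta|\le\Delta\Big(2\rho+\frac1C\sum_{c\in U_z}|m_t(P(c,z))|\Big).\tag{10}$$

Given $(\sigma,V_{t-1})$, the pair $(\xi_t,c_t)$ equals $(\xi,c)$ with probability $\nu(c)(1+\xi h_t(c))/2$. Hence $c_t\sim\nu$, and the conditional mean of $\xi_t$ given $c_t=c$ is $h_t(c)$.

For $c\in U_z$, property (P2) gives $A_c\cap S_z=\{P(c,z)\}$. It follows that (2) holds for every available arm in every context. Lemma 1 therefore applies with $\mu=\nu$.

### C.2 Regret and Budget

The expected counts $\tau(c,a)$ again do not depend on $z$. Put
$$E_z=\frac{\Delta^2}{C}\sum_{c\in U_z}\tau(c,P(c,z)).$$
By (P1), $\sum_zE_z\le\Delta^2T/(2C)$. So some light column has $E_z\le\Delta^2T/(CZ)\le\rho^2$. Fix this column. Lemma 1 then gives $\frac1C\sum_{c\in U_z}\mathbb E\,m_t(P(c,z))^2\le\rho^2$ for every $t$.

Let $N$ count the replacements. By (10) and Cauchy–Schwarz, $\mathbb EN\le3\rho\Delta T$. The learner's expected loss is $T/2$, so (3) gives
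$$\mathbb E\operatorname{Reg}(\pi)\ge\frac{\Delta T}{8}(1-2\rho-\rho^2)\ge\frac{\Delta T}{12}.$$
Therefore some fixed $\sigma$ satisfies
$$\mathbb E\Big[\operatorname{Reg}(\pi)-\frac{N}{72\rho}\ \Big|\ \sigma\Big]\ge\frac{\Delta T}{24}.$$
In each round, the conditional mean losses of any two available arms differ by at most $\Delta$. Thus $\mathbb E[\operatorname{Reg}(\pi)\mid\sigma]\le\Delta T$. For this $\sigma$ we conclude that $\mathbb E[N\mid\sigma]\le72\rho\Delta T\le B$, and that the expected regret is at least
$$\frac{\Delta T}{24}=\Omega\Big(\min\Big\{\rho\sqrt{CZT},\ \frac B\rho\Big\}\Big).$$

### C.3 Choosing the Array

Put $D=\sqrt{CKT}$ and $\lambda=(D/B)^{2/5}\ge1$. Then
$$R:=(B^3CKT)^{1/5}=B\lambda=D\lambda^{-3/2}.$$
If $\lambda>C$, then $R\le\sqrt{KT}$, and the theorem follows from Lemma 5 with all arms always available.

Otherwise, take the array from Lemma 2 with $d=\lceil3/\eta\rceil$. Since $\rho\ge1/\Lambda$,
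$$\rho\sqrt{CZT}\ge\frac{D}{\sqrt2\,\Lambda^{3/2}}=\Omega_\eta\big(C^{-3/(2d)}R\big),\qquad\frac B\rho\ge C^{-2/d}R.$$
Both quantities are $\Omega_\eta(C^{-\eta}R)$, which proves the theorem. ∎
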